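# The Worst-Case Strength of Edge-Projection Cuts for the Maximum Stable Set Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Edge-projection generates rank inequalities for the stable set polytope. We ask by what factor these inequalities can improve the bound of the clique relaxation. We consider all inequalities that arise from clique inequalities by any number of projections of strongly projectable edges, with arbitrary deletions of nodes and edges in between. For graphs with at most $n$ nodes, the worst-case factor is $n/2^{\Theta(\sqrt{\log n})}$. There are also graphs on which one such inequality yields the stability number, while the Lovász theta number is larger by a factor of $n^{1-o(1)}$. In contrast, suppose that every projected edge has an endnode whose other neighbors form a clique, which is the rule described for Branch & Cut solvers. Then the worst-case factor over all graphs is exactly 2. On the random graph $G(n,1/2)$ with unit weights, even the general method gains only a constant factor, with high probability.

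**Keywords** maximum stable set problem · edge-projection · rank inequalities · clique relaxation · worst-case analysis

## 1 Introduction

This paper determines how much edge-projection can strengthen the clique relaxation of the stable set problem. Let $G=(V,E)$ be an undirected graph with node weights $c\ge 0$. A set of pairwise non-adjacent nodes is called stable, and we look for a stable set of largest weight. For unit weights, the optimum is the stability number $\alpha(G)$. Cutting-plane methods usually start from the clique inequalities and then add further rank inequalities.

Edge-projection is a general source of such inequalities. Mannino and Sassano (1996) introduced it as a special case of the clique projection of Lovász and Plummer (1986). Rossi and Smriglio (2001) turned it into a separation routine and characterized the strongly projectable edges, for which the operation is always safe. Rebennack et al. (2011) studied when it produces facets, and combined it with mod-$k$ cuts and local cuts in a Branch & Cut solver. They found that most DIMACS graphs have no strongly projectable edge. Following Rossi and Smriglio, they create one by deleting edges until the remaining neighbors of one endnode form a clique. Later work developed more general projection and lifting procedures (Xavier and Campêlo 2011; Corrêa et al. 2018) and the exact separation of rank inequalities (Coniglio and Gualandi 2014).

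In these papers, the improvement over the clique bound is measured by experiment. We are not aware of any worst-case estimate for it. We use the measure that Goemans (1995) applied to the traveling salesman problem: the largest factor by which a class of inequalities can improve a basic relaxation.

Let $g(n)$ be this factor for edge-projection on graphs with at most $n$ nodes; Section 2 gives the exact definition. All logarithms are to base 2. Our main result is

$$
\frac{n}{2^{(10+o(1))\sqrt{\log n}}}\;\le\; g(n)\;\le\;\frac{2^{12}\,n}{2^{2\sqrt{\log n}}}. \tag{1}
$$

For comparison, the worst-case gap between the clique bound and $\alpha(G)$ is of order $n/\log^2 n$ (see Erdős 1967). The lower bound in (1) is attained by a single inequality $x(V)\le\alpha(G)$. A variant of the construction shows that such an inequality can beat the theta number of Lovász (1979) by a factor of $n^{1-o(1)}$.

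As a second result, we show that the clique rule described above reduces the worst-case factor to exactly 2. Thus the general criterion of Rossi and Smriglio and the special case used in computations are almost as far apart as possible. Third, on $G(n,1/2)$ with unit weights, all edge-projection cuts together gain only a constant factor, with high probability.

Section 2 defines the inequalities under study. Upper bounds are proved in Section 3, and the constructions follow in Section 4. Section 5 contains conclusions.

## 2 Projection Inequalities

In this section, we recall the operation (Section 2.1) and define the relaxations to be compared (Section 2.2).

### 2.1 Edge-Projection

We write $\Gamma(v)$ for the neighborhood of $v$, $x(W)$ for $\sum_{v\in W}x_v$, and $P_{STAB}(G)$ for the stable set polytope. For an edge $e=uv$, let

$$
\Gamma_{uv}:=\Gamma(u)\cap\Gamma(v),\qquad K_e:=\Gamma_{uv}\cup\{u,v\},\qquad A_e:=\Gamma(u)\setminus K_e,\qquad B_e:=\Gamma(v)\setminus K_e .
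$$

The *projection* $G|e$ arises by deleting $K_e$ and joining every node of $A_e$ to every node of $B_e$. The new edges are called *false edges*.

By Rossi and Smriglio (2001), $e$ is *strongly projectable* if and only if it is not the central edge of an induced diamond, bull or double fork. We use this as the definition. In our notation, the three conditions read:

- (i) $K_e$ is a clique;
- (ii) no stable set meets all three of $A_e$, $B_e$ and $\Gamma_{uv}$;
- (iii) no stable set has two nodes in $A_e$ and two nodes in $B_e$.

All three hold if $\Gamma(u)\setminus\{v\}$ is a clique. The next lemma is the *anti-projection* step. We include its short proof.

**Lemma 1 (Rossi and Smriglio 2001)** *Let $e$ be strongly projectable and let $x(W)\le k$ be valid for $P_{STAB}(G|e)$. Then $x(W\cup K_e)\le k+1$ is valid for $P_{STAB}(G)$.*

*Proof* It suffices to show that every stable set $S$ of $G$ becomes a stable set of $G|e$ after the removal of at most one node. If $S$ meets $K_e$, it does so in one node by (i), and we remove that node. In this case $S$ misses $A_e$ or $B_e$, either because it contains $u$ or $v$, or by (ii). If $S$ misses $K_e$, then by (iii) one of $S\cap A_e$ and $S\cap B_e$ has at most one node, and we remove that set. ∎

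### 2.2 The Relaxations

**Definition 1** Let $G_0:=G$ and $t\ge0$. For $i=1,\dots,t$, choose a subgraph $H_i$ of $G_{i-1}$, not necessarily induced, and an edge $e_i=u_iv_i$ that is strongly projectable in $H_i$. Put $G_i:=H_i|e_i$. Let $K_i,A_i,B_i$ be the sets belonging to $e_i$ in $H_i$. Finally, choose disjoint cliques $Q_1,\dots,Q_\rho$ of $G_t$, where $\rho\ge1$. With

$$
W:=K_1\cup\dots\cup K_t\cup Q_1\cup\dots\cup Q_\rho,\qquad k:=t+\rho,
$$

we call $x(W)\le k$ a *projection inequality*. It is *restricted* if, for every $i$, the neighbors of $u_i$ in $H_i$ other than $v_i$ form a clique of $H_i$.

By Lemma 1, projection inequalities are valid for $P_{STAB}(G)$. The clique inequalities are the case $t=0$, $\rho=1$. Allowing $\rho>1$ only strengthens our upper bounds; all our lower bounds hold with $\rho=1$.

Let $z_Q(G,c)$, $z_R(G,c)$ and $z_{EP}(G,c)$ denote the maximum of $c^\top x$ over all $x\ge0$ that satisfy, respectively, all clique inequalities, all restricted projection inequalities, and all projection inequalities. Then $z_Q\ge z_R\ge z_{EP}$. Define

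$$
g(n):=\sup\left\{\frac{z_Q(G,c)}{z_{EP}(G,c)}\;:\;|V|\le n,\ c\ge0,\ c\ne0\right\}.
$$

Our upper bounds rest on clique covers. Suppose that, for every inequality $x(W)\le k$ of some family, $W$ can be covered by at most $\gamma k$ cliques of $G$. If $x\ge0$ satisfies the clique inequalities, then $x/\gamma$ satisfies the whole family. Hence the family improves $z_Q$ by a factor of at most $\gamma$.

One may also start the anti-projection from another rank inequality $x(Q)\le k_0$ of $G_t$. If $Q$ can be covered by $Ck_0$ cliques, with $C\ge1$, replacing the inequality by this cover multiplies $k$ by at most $C$. The bounds of Section 3 then hold up to the factor $C$. This includes odd-hole inequalities and rank inequalities on a bounded number of nodes.

## 3 Upper Bounds

Throughout this section, we use the notation of Definition 1. A set $U\subseteq W\cap V(G_i)$ is called *clean* in $G_i$ if every edge of $G_i[U]$ is an edge of $G$.

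No node of $W$ is lost in passing from $G_{i-1}$ to $H_i$. Moreover, every false edge of step $i$ has one end in $A_i$ and one in $B_i$. Therefore, if $U$ is clean in $G_{i-1}$, then both $U\setminus(K_i\cup A_i)$ and $U\setminus(K_i\cup B_i)$ are clean in $G_i$.

### 3.1 General Projections

Call two disjoint node sets $A,B$ a *linked pair* if no stable set of $G$ has two nodes in $A$ and two nodes in $B$.

**Lemma 2** *Let $x(W)\le k$ be a projection inequality, and let $U\subseteq W$ have $m\ge1$ nodes. Then $U$ contains a clique of $G$ with at least $m/(2k)$ nodes, or a linked pair $A,B$ with $|A|,|B|\ge m/(2k)$.*

*Proof* Assume that it contains neither. We construct sets $U=U_0\supseteq U_1\supseteq\dots\supseteq U_t$ such that $U_i$ is clean in $G_i$ and $|U_i|\ge m-im/k$.

Let $U_{i-1}$ be given. By (i) and cleanness, $K_i\cap U_{i-1}$ is a clique of $G$. So it has fewer than $m/(2k)$ nodes. A stable set of $G$ inside $U_{i-1}$ is also stable in $H_i$. Hence, by (iii), the sets $A_i\cap U_{i-1}$ and $B_i\cap U_{i-1}$ form a linked pair, and one of them has fewer than $m/(2k)$ nodes. Removing that set and $K_i$ gives $U_i$.

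The set $U_t$ has at least $\rho m/k$ nodes and lies in $Q_1\cup\dots\cup Q_\rho$. So some $U_t\cap Q_j$ has at least $m/k$ nodes. By cleanness, it is a clique of $G$, a contradiction. ∎

If $G$ has no large clique, then the two sides of a linked pair are almost completely joined.

**Lemma 3** *Let $A,B$ be a linked pair with $|A|=|B|=a\ge1$, and let every clique in $A\cup B$ have at most $\omega$ nodes. Then at most $2\omega a^{3/2}$ pairs in $A\times B$ are non-adjacent.*

*Proof* Let $d_y$ be the number of non-neighbors in $A$ of a node $y\in B$, and let $d$ be the mean of these numbers. By Turán's theorem, the non-neighbors of $y$ in $A$ contain at least $d_y^2/(2\omega)-d_y/2$ non-adjacent pairs.

On the other hand, fix two non-adjacent nodes of $A$. Their common non-neighbors in $B$ form a clique, since $A,B$ is linked. So there are at most $\omega$ of them. Double counting and convexity give

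$$
a\left(\frac{d^2}{2\omega}-\frac d2\right)\le\frac{\omega a^2}{2}.
$$

Thus $d(d-\omega)\le\omega^2a$, which implies $d\le\omega+\omega\sqrt a\le2\omega\sqrt a$. ∎

We now assemble a large clique from almost complete pairs. This type of recursion is due to Erdős and Hajnal (1989).

**Lemma 4** *Let $x(W)\le k$ be a projection inequality. Every $U\subseteq W$ with $m\ge4$ nodes contains a clique of $G$ with at least $2^{2\sqrt{\log m-2}-7}/k$ nodes.*

*Proof* Let $\omega$ be the largest size of a clique in $G[U]$, and put $m_r:=64\,\omega^4(4k)^r$. We claim that every $U'\subseteq U$ with at least $m_r$ nodes contains a clique with $2^r$ nodes. This is clear for $r=0$.

Let $r\ge1$ and $|U'|\ge m_r$. The induction hypothesis gives $2^{r-1}\le\omega$. Put $a:=m_r/(2k)=2m_{r-1}$. Since $a>\omega$, Lemma 2 yields a linked pair $A,B$ in $U'$, which we shrink so that $|A|=|B|=a$.

By Lemma 3, at least $a/2=m_{r-1}$ nodes of $A$ have at most $4\omega\sqrt a$ non-neighbors in $B$. Among them, there is a clique $C$ with $2^{r-1}\le\omega$ nodes. The number of nodes of $B$ with a non-neighbor in $C$ is at most $4\omega^2\sqrt a$. This is at most $a/2$, because $a\ge64\omega^4$. So at least $m_{r-1}$ nodes of $B$ are adjacent to all of $C$. They contain a second clique with $2^{r-1}$ nodes, and the claim follows.

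For $r=\lfloor\log\omega\rfloor+1$, the claim forces $m<m_r$. Therefore

$$
\log m<6+4\log\omega+(\log\omega+1)(\log k+2)=(\log\omega+1)(\log k+6)+2 .
$$

The inequality of arithmetic and geometric means now gives $\log\omega+\log k+7\ge2\sqrt{\log m-2}$. ∎

**Theorem 1** *Let $G$ have at most $n$ nodes, and let $x(W)\le k$ be a projection inequality. Then $W$ can be covered by at most $2^{12}kn/2^{2\sqrt{\log n}}$ cliques of $G$. Consequently, $g(n)\le2^{12}n/2^{2\sqrt{\log n}}$.*

*Proof* Put $L:=\sqrt{\log n}$. If $L<3$, a cover by single nodes suffices. Let $L\ge3$ and $m:=n2^{-2L}$. Then $m\ge8$ and $\log m-2=L^2-2L-2\ge(L-2)^2$.

As long as at least $m$ nodes of $W$ are uncovered, Lemma 4 provides a clique of at least $2^{2L-11}/k$ uncovered nodes. This happens at most $2^{11}kn2^{-2L}$ times. The remaining nodes, fewer than $n2^{-2L}$, are covered one by one. ∎

### 3.2 Restricted Projections

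For restricted inequalities, the factor does not grow with $n$.

**Theorem 2** *If $x(W)\le k$ is a restricted projection inequality, then $W$ can be covered by at most $2k-1$ cliques of $G$. Hence $z_Q(G,c)\le2z_R(G,c)$ for all $G$ and all $c\ge0$. The factor 2 cannot be lowered, even for $c=\mathbf 1$.*

*Proof* *First step: the cover.* Put $U_0:=W$ and $U_i:=U_{i-1}\setminus(K_i\cup A_i)$. Then $U_i$ is clean in $G_i$. The set $(K_i\cup A_i)\setminus\{v_i\}$ consists of $u_i$ and its neighbors other than $v_i$, so it is a clique of $H_i$. Its intersection with $U_{i-1}$ is thus a clique of $G$. This clique and $\{v_i\}$ cover $U_{i-1}\setminus U_i$. The cliques $U_t\cap Q_j$ cover $U_t$. In total, we use at most $2t+\rho\le2k-1$ cliques.

*Second step: a family of graphs.* Let $q$ be a prime. The affine space $\mathbb F_q^3$ has $q^3$ points and $\Lambda=q^2(q^2+q+1)$ lines. Take a node $(p,L)$ for every line $L$ and every point $p\in L$, and two further nodes $u_L,v_L$ for every line. Put

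$$
A_L:=\{(p,L):p\in L\},\qquad B_L:=\{(p,L'):p\in L\cap L',\ L'\ne L\}.
$$

Make each $A_L$ a clique. Join $u_L$ to $v_L$ and to all of $A_L$, and join $v_L$ to all of $B_L$. There are no other edges.

Two lines share at most one point. Hence $\Gamma(v_L)$ is stable, and every clique containing $v_L$ has at most two nodes. Every clique without such a node lies in some $A_L\cup\{u_L\}$. Assign $1/q$ to each $(p,L)$, $1-1/q$ to each $v_L$, and $0$ to each $u_L$. This vector satisfies all clique inequalities, so $z_Q(G,\mathbf 1)\ge(2-1/q)\Lambda$.

*Third step: the inequality.* Project the edges $u_Lv_L$ in any order. False edges only join nodes of the form $(p,L)$. So $\Gamma(u_L)\setminus\{v_L\}$ is still the clique $A_L$ when its turn comes. Afterwards, the nodes with a given first entry $p$ form a clique. Thus $x(V)\le\Lambda+q^3$ is a restricted projection inequality.

The same inequality arises with $\rho=1$: for all but one of the $q^3$ cliques, delete the edges leaving it and project an edge inside it. Since $\Lambda\ge q^4$, we obtain

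$$
\frac{z_Q(G,\mathbf 1)}{z_R(G,\mathbf 1)}\ge\frac{2-1/q}{1+1/q},
$$

which tends to 2. ∎

### 3.3 Uniform Random Graphs

For $G=G(n,1/2)$, the following hold with probability tending to 1: the clique bound $z_Q(G,\mathbf 1)$ is $O(n/\log n)$ (Grimmett and McDiarmid 1975), and the theta number is $O(\sqrt n)$ (Juhász 1982). Edge-projection stays within a constant factor of the clique bound.

**Proposition 1** *For $G=G(n,1/2)$, with probability tending to 1, we have $z_{EP}(G,\mathbf 1)\ge n/(210\log n)$.*

*Proof* Put $r:=\lceil50\log n\rceil$. With probability tending to 1, every clique has at most $2\log n$ nodes. Then every set of at least $2r+2\log n$ nodes contains $r$ disjoint non-adjacent pairs, which can be chosen greedily.

A linked pair with both sides of this size therefore yields two lists of $r$ pairs, on $4r$ distinct nodes, with an edge between each pair of the first list and each pair of the second. The probability that two such lists exist is at most $n^{4r}(15/16)^{r^2}$. This tends to 0, as $50\log(16/15)>4$.

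Outside these exceptional events, Lemma 2 gives $|W|\le2k(2r+2\log n)\le210\,k\log n$ for every projection inequality $x(W)\le k$. So the constant vector with entries $1/(210\log n)$ satisfies all of them. ∎

## 4 Lower Bounds

We first describe a class of graphs whose stability number is proved by one projection inequality (Section 4.1). Suitable members of this class are then shown to be hard for the clique relaxation (Section 4.2), for other cuts (Section 4.3), and for the theta number (Section 4.4).

### 4.1 Graphs from Rectangle Systems

Let $X:=\{0,1\}^h$, viewed as the set of leaves of a binary tree. The positions $\ell=1,\dots,h$ are called *levels*. We write $y_{<\ell}$ for the first $\ell-1$ bits of $y\in X$.

**Definition 2** A *rectangle* of level $\ell$ is a pair $(A,B)$ with $A\subseteq\{y:y_\ell=0\}$ and $B\subseteq\{w:w_\ell=1\}$. A *rectangle system* $\mathcal R$ consists of a finite list of rectangles for each level, with the following covering property. Whenever $y_{<\ell}=w_{<\ell}$, $y_\ell=0$ and $w_\ell=1$, some listed rectangle $(A,B)$ of level $\ell$ has $y\in A$ and $w\in B$.

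Two nodes $y,w\in X$ form an *$\ell$-edge* if $y_{<\ell}\ne w_{<\ell}$ and they lie on opposite sides of a listed rectangle of level $\ell$. The *core* $F(\mathcal R)$ is the graph on $X$ whose edges are the $\ell$-edges of all levels.

The graph $G(\mathcal R)$ arises from the core by adding two nodes $u_R,v_R$ for each listed rectangle $R=(A,B)$, with

$$
\Gamma(u_R)=A\cup\{v_R\},\qquad \Gamma(v_R)=B\cup\{u_R\}.
$$

The idea is to merge subtrees into cliques from the bottom up. One projection performs many merges at once, and the $\ell$-edges keep these merges from interfering with each other.

**Lemma 5** *Let $\mathcal R$ have $t$ rectangles and let $G=G(\mathcal R)$. Then $\alpha(G)=t+1$, and $x(V)\le t+1$ is a projection inequality. Its derivation has $\rho=1$ and uses no deletions.*

*Proof* Project the edges $u_Rv_R$ level by level, in the order $\ell=h,h-1,\dots,1$. False edges only join nodes of $X$. So $u_R$ and $v_R$ keep their neighborhoods until their turn. They have no common neighbor, hence (i) and (ii) hold. We maintain the following invariant at the start of level $\ell$:

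$(I_\ell)$ Any two distinct nodes of $X$ that agree in their first $\ell$ bits are adjacent.

The statement $(I_h)$ is void. Assume $(I_\ell)$, and let $(A,B)$ be a listed rectangle of level $\ell$. Suppose that distinct nodes $y,y'\in A$ and a node $w\in B$ form a stable set in the current graph. Neither $yw$ nor $y'w$ is an $\ell$-edge, so $y_{<\ell}=w_{<\ell}=y'_{<\ell}$. As $y_\ell=y'_\ell=0$, the nodes $y$ and $y'$ are adjacent by $(I_\ell)$. This contradiction proves (iii).

Once all rectangles of level $\ell$ are processed, the covering property gives $(I_{\ell-1})$. Finally, $(I_0)$ says that $X$ is a clique. Hence $x(V)\le t+1$ is a projection inequality.

To see that it is tight, fix $y\in X$. Each edge $u_Rv_R$ has an endnode that is not adjacent to $y$. These endnodes and $y$ form a stable set of size $t+1$. ∎

### 4.2 The Clique Relaxation

It remains to find a system with few rectangles whose core has no large clique. We use random labels on the leaves, together with the counting argument of Hansel (1964). A binary tree with independent labels at each level also underlies the $K_4$-free Ramsey graphs of Chen (2026), where the edges are defined differently.

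**Lemma 6** *Let $s:=\lceil\sqrt h\rceil$, and let $q\ge8h^22^{3s}$ be a prime power. There is a rectangle system with $hq^3$ rectangles whose core has no clique with $2^s$ nodes.*

*Proof* *First step: the system.* For a string $p\in\{0,1\}^{\ell-1}$, let $f_p(T):=\sum_ip_iT^{i-1}\in\mathbb F_q[T]$. The polynomials of two distinct strings of the same length agree in fewer than $h$ points.

Choose labels $\lambda_\ell(y)\in\mathbb F_q$ independently and uniformly, for all levels $\ell$ and all $y\in X$. For each level $\ell$ and each $(\beta,\gamma,\delta)\in\mathbb F_q^3$, list the rectangle

$$
\begin{aligned}
A&:=\{y:\ y_\ell=0,\ \lambda_\ell(y)=\beta,\ f_{y_{<\ell}}(\beta+\gamma)=\delta\},\\
B&:=\{w:\ w_\ell=1,\ \lambda_\ell(w)=\gamma,\ f_{w_{<\ell}}(\beta+\gamma)=\delta\}.
\end{aligned}
$$

The covering property holds: given $y$ and $w$ as in Definition 2, take $\beta=\lambda_\ell(y)$, $\gamma=\lambda_\ell(w)$ and $\delta=f_{y_{<\ell}}(\beta+\gamma)$.

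Whether $yw$ is an $\ell$-edge depends on no labels other than $\lambda_\ell(y)$ and $\lambda_\ell(w)$. If it is one, then $\lambda_\ell(y)+\lambda_\ell(w)$ is a root of the nonzero polynomial $f_{y_{<\ell}}-f_{w_{<\ell}}$. Hence

$$
\Pr[\,yw\text{ is an }\ell\text{-edge}\mid\lambda_\ell(w)\,]\le h/q. \tag{2}
$$

*Second step: a clique uses many levels.* Let $Q$ be a clique of the core with $N:=2^s$ nodes. For $y\in Q$, call the pair $(y,\ell)$ *active* if an $\ell$-edge joins $y$ to another node of $Q$. Let $a(y)$ be the number of active pairs containing $y$.

Choose $\xi\in\{0,1\}^h$ uniformly, and keep $y$ if $y_\ell=\xi_\ell$ for all active $(y,\ell)$. Any two nodes of $Q$ are joined by an $\ell$-edge for some $\ell$. They differ in bit $\ell$, and this level is active for both. So at most one node is kept, which gives $\sum_{y\in Q}2^{-a(y)}\le1$. By convexity, there are at least $Ns$ active pairs.

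Order $Q$ arbitrarily. For each active pair, the other end of the $\ell$-edge comes earlier either in this order or in its reverse. Put $\mu:=Ns/2$. We conclude that there are an ordering $y^1,\dots,y^N$ of $Q$ and a set $I$ of $\mu$ pairs $(i,\ell)$ such that

$$
\text{for each }(i,\ell)\in I,\text{ an }\ell\text{-edge joins }y^i\text{ to some }y^j\text{ with }j<i. \tag{3}
$$

*Third step: a union bound.* Fix distinct nodes $y^1,\dots,y^N\in X$ and a set $I$ of $\mu$ pairs. Reveal the labels $\lambda_\ell(y^i)$ in lexicographic order of $(i,\ell)$. The requirement for $(i,\ell)\in I$ is decided when $\lambda_\ell(y^i)$ is revealed. By (2), it has conditional probability at most $Nh/q$. So (3) has probability at most $(Nh/q)^\mu$.

There are at most $2^{hN}$ choices for the nodes and at most $\binom{Nh}{\mu}\le(2eh/s)^\mu$ choices for $I$. The probability that the core has a clique with $N$ nodes is therefore at most

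$$
2^{hN}\left(\frac{2eh^2N}{sq}\right)^{\mu}<2^{hN}\,2^{-2s\mu}=2^{(h-s^2)N}\le1 .
$$

Hence some choice of labels has no such clique. ∎

**Theorem 3** *For every sufficiently large $n$, there is a graph $G$ with at most $n$ nodes such that $x(V)\le\alpha(G)$ is a projection inequality and*

$$
z_Q(G,\mathbf 1)\ge\alpha(G)\,\frac{n}{2^{(10+o(1))\sqrt{\log n}}}.
$$

*Together with Theorem 1, this gives $g(n)=n/2^{\Theta(\sqrt{\log n})}$.*

*Proof* Put $h:=\lfloor\log n\rfloor-1$ and $s:=\lceil\sqrt h\rceil$. Let $q$ be the smallest power of two with $q\ge8h^22^{3s}$. Take $G=G(\mathcal R)$ for the system of Lemma 6. It has $t=hq^3\le2^{12}h^72^{9s}$ rectangles. So $G$ has $2^h+2t\le n$ nodes for large $n$. By Lemma 5,

$$
z_{EP}(G,\mathbf 1)=\alpha(G)=t+1\le2^{(9+o(1))\sqrt{\log n}}.
$$

Let $x^*$ equal $2^{-s}$ on $X$ and $0$ elsewhere. Every clique of $G$ meets $X$ in a clique of the core, so $x^*$ satisfies all clique inequalities. Its value is $2^{h-s}=n/2^{(1+o(1))\sqrt{\log n}}$. ∎

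### 4.3 Local Cuts and Mod-$k$ Cuts

The same graphs resist the other tools tested by Rebennack et al. (2011). Before lifting, a local cut is a valid inequality with small support. Odd-hole inequalities and mod-$k$ cuts are Chvátal–Gomory cuts.

**Corollary 1** *Let $G$ and $s$ be as in the proof of Theorem 3. Add to the clique relaxation all valid inequalities with at most $2^s$ nonzero coefficients, and then take the Chvátal closure $s$ times. The resulting bound for $c=\mathbf 1$ is still at least $\alpha(G)\,n/2^{(11+o(1))\sqrt{\log n}}$.*

*Proof* The restriction of $x^*$ to any set of at most $2^s$ nodes is a convex combination of unit vectors and the origin. So $x^*$ satisfies the added inequalities.

The polytope $P$ they define together with the clique relaxation is down-monotone in the nonnegative orthant and contains the unit vectors. Its Chvátal closure is therefore described by $x\ge0$ and cuts $\pi^\top x\le\lfloor\beta\rfloor$, where $\pi\ge0$ is integral and nonzero and $\beta=\max_P\pi^\top x\ge1$. Since $\lfloor\beta\rfloor\ge\beta/2$, the closure contains $\frac12P$. It is again down-monotone and contains the unit vectors. After $s$ rounds, the point $2^{-s}x^*$ remains, and its value is $2^{h-2s}$. ∎

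### 4.4 The Theta Number

Recall from Lovász (1979) that $\vartheta(G)$ is the maximum of $\mathbf 1^\top M\mathbf 1/\operatorname{tr}M$ over all nonzero positive semidefinite matrices $M$ that vanish on the edges of $G$. Graphs with $\vartheta(G)\ge n^{1-o(1)}\alpha(G)$ are known (Feige 1997). The point of the next theorem is that edge-projection can close a gap of this size completely.

**Theorem 4** *For every sufficiently large $n$, there is a graph $G$ with at most $n$ nodes such that $x(V)\le\alpha(G)$ is a projection inequality and*

$$
\vartheta(G)\ge\alpha(G)\,\frac{n}{2^{O((\log n)^{2/3}\log\log n)}}.
$$

*Proof* Let $d$ be the largest integer with $2^{d^3+1}\le n$. Put $b:=d^2$ and $h:=d^3$. Then $h=\log n-O((\log n)^{2/3})$, and $h\le2^{b/2}$ for large $n$. Divide the levels into $d$ consecutive *blocks* of length $b$.

*First step: the system.* For a level $\ell$ in block $j$, write $y_{<\ell}=(p,p')$, where $p$ consists of the bits in the first $j-1$ blocks. Choose a uniformly random map $\varphi_\ell:\{0,1\}^{(j-1)b}\to\{0,1\}^b$, independently for each $\ell$. Define the *color* of $y$ at level $\ell$ as

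$$
\kappa_\ell(y):=(\varphi_\ell(p),p').
$$

Each color class, split according to bit $\ell$, is listed as a rectangle of level $\ell$. The color depends only on $y_{<\ell}$, so the covering property holds. There are $t\le h2^{2b}$ rectangles. Hence $G:=G(\mathcal R)$ has at most $n$ nodes for large $n$, and Lemma 5 applies.

Let $y\ne w$ first differ in block $j$. If $yw$ is an $\ell$-edge, then $y_{<\ell}\ne w_{<\ell}$, while the parts $p'$ agree. So $\ell>jb$.

At the levels $\ell>jb$, the events $\kappa_\ell(y)=\kappa_\ell(w)$ are independent, and each has probability at most $2^{-b}$. More than $4d$ of them occur with probability at most

$$
(h2^{-b})^{4d+1}\le2^{-(4d+1)b/2}<2^{-2h}.
$$

By a union bound, we can fix the maps so that, for every pair $y\ne w$, at most $4d$ of these events occur.

*Second step: a matrix.* We define matrices indexed by $X$. Let $S_\ell(y,w):=(-1)^{y_\ell+w_\ell}$ if $\kappa_\ell(y)=\kappa_\ell(w)$, and $0$ otherwise. Let $D_j(y,w):=1$ if $y$ and $w$ agree in the first $j-1$ blocks, and $0$ otherwise. These matrices are block diagonal with positive semidefinite blocks of rank one. Put

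$$
M_j(y,w):=D_j(y,w)\sum_{I}\prod_{\ell\in I}S_\ell(y,w),\qquad M(y,w):=\prod_{j=1}^d\bigl(1+M_j(y,w)\bigr),
$$

where $I$ runs over the nonempty sets of at most $4d$ levels greater than $jb$. By the Schur product theorem, $M$ is the sum of the all-ones matrix and a positive semidefinite matrix. So $M$ is positive semidefinite and $\mathbf 1^\top M\mathbf 1\ge2^{2h}$. Each diagonal entry of $M$ is at most $(h+1)^{4d^2}$.

*Third step: $M$ vanishes on the edges.* Let $yw$ be an edge of the core whose ends first differ in block $j$. Then $D_j(y,w)=1$, and at most $4d$ of the numbers $S_\ell(y,w)$ with $\ell>jb$ are nonzero. Therefore

$$
1+M_j(y,w)=\prod_{\ell>jb}\bigl(1+S_\ell(y,w)\bigr).
$$

The pair $yw$ is an $\ell$-edge for some $\ell>jb$, and for this level $S_\ell(y,w)=-1$. Hence $M(y,w)=0$.

Extending $M$ by zeros to all nodes of $G$, we obtain $\vartheta(G)\ge2^h(h+1)^{-4d^2}$. Since $\alpha(G)\le h2^{2d^2}+1$ and $d\le(\log n)^{1/3}$, the theorem follows. ∎

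## 5 Conclusions

We have compared the rank inequalities obtained from clique inequalities by edge-projection with the clique relaxation. The findings are as follows.

- With arbitrary strongly projectable edges, the worst-case improvement factor is $n/2^{\Theta(\sqrt{\log n})}$.
- If each projected edge has an endnode whose other neighbors form a clique, the worst-case factor is exactly 2, however many projections are made.
- Edge-projection and the theta number are incomparable. The former can be better by a factor of $n^{1-o(1)}$. On $G(n,1/2)$, the latter is better by a factor of $\Omega(\sqrt n/\log n)$, with high probability.

These are statements about all projection inequalities taken together, and the constructions are asymptotic. They do not provide a separation algorithm. The upper bounds also do not cover procedures that compute lifting coefficients by solving stable set problems, such as those of Corrêa et al. (2018).

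The constant in the exponent of (1) remains open; our bounds are 2 and 10. On the practical side, Theorem 2 and Lemma 5 suggest testing a weaker deletion rule: one could delete edges only until conditions (i)–(iii) hold, without reducing a neighborhood to a clique.
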